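# A Distribution-Free Test of Causal Direction for High Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trace method infers the causal direction between two high-dimensional vectors from two assumptions: the mechanism is linear, and the cause is oriented at random relative to it. We show that linearity is unnecessary. We construct a test whose level is guaranteed at every dimension and sample size, for every distribution of the cause, every noise, and every mechanism that is Lipschitz in the norm of its input. The dependence on the direction of the input need only be measurable, and the condition on the norm cannot be dropped. For centered data that are Lipschitz images of a Gaussian vector, the test detects a violated first-order trace identity from $O(n^{1/3})$ samples in dimension $n$. This order is optimal, even for linear Gaussian data. If the variables are correlated and the effect is anisotropic, the anticausal direction violates the identity at all but two levels of isotropic noise. Higher-order versions of the test detect violations of the classical trace condition from a sublinear number of samples.

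## 1 Introduction

A joint distribution can always be factored in either order, so telling cause from effect requires an assumption. The usual choice is to restrict the mechanism, for instance to linear maps with non-Gaussian noise (Shimizu et al., 2006) or to additive noise (Hoyer et al., 2008). Formal tests of direction inherit such restrictions (Prakash et al., 2026). A different principle says that the cause and the mechanism are chosen independently of each other. This paper asks whether that principle can be tested on a single data set, with no functional form for the mechanism.

We consider $X\in\mathbb R^n$ and $Y\in\mathbb R^m$, and write $\Sigma_{XY}=\mathbb E[XY^\top]$ and $\tau_n=\mathsf{Tr}/n$. Janzing et al. (2010) model independence by rotating the cause with a Haar-distributed $U\in O(n)$. For the linear model $Y=AX+E$, they show that

$$\Delta_{X\to Y}=\log\frac{\tau_m(A\Sigma_{XX}A^\top)}{\tau_m(AA^\top)\,\tau_n(\Sigma_{XX})},\qquad A=\Sigma_{YX}\Sigma_{XX}^{-1},\tag{1.1}$$

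is then close to zero. This is the *trace condition*. Zscheischler et al. (2011) analyze an empirical version for noiseless data with sample size proportional to $n$. Jambulapati et al. (2023) sharpen the concentration of (1.1) and bound the bias of the terms of a ridge estimator under noise. They leave finite-sample guarantees open.

All of these results concern linear mechanisms. Chen et al. (2013) transfer the linear model to a kernel feature space. Besserve et al. (2018) formulate the principle for general mechanisms and groups, and leave the required concentration results to future work. Other approaches use the graph structure inside each vector (Wahl et al., 2023) or data from many environments (Guo et al., 2023).

Our first contribution (Theorem 2.3) shows that the trace condition holds for nonlinear mechanisms. The reason is that the best linear predictor of $Y$ hardly depends on the distribution of a randomly rotated cause.

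Our main contribution is a finite-sample test. It rests on one observation. Given all inner products among the samples of the cause, the law of $(Y_i,Y_j)$, averaged over $U$, depends only on

$$\|X_i\|,\qquad \|X_j\|,\qquad X_i^\top X_j .$$

Once these are accounted for, $Y_i^\top Y_j$ should be uncorrelated with $\sum_l (X_i^\top X_l)(X_l^\top X_j)$. Two obstacles stand between this observation and a test. Nature draws $U$ only once, and conditional independence given continuous variables is in general untestable (Shah & Peters, 2020). We overcome the first with a correlation inequality on the orthogonal group. We overcome the second by showing that, for a suitable kernel, the dependence on the angle between $X_i$ and $X_j$ is smooth however rough the mechanism is.

The resulting test has level $\alpha$ over the whole nonparametric model (Theorem 3.1). On regular data it detects a nonzero *trace gap*

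$$\Gamma^{(k)}_{X\to Y}=\tau_n(\Sigma_{XX}^k\Sigma_{XY}\Sigma_{YX})-\frac{\tau_n(\Sigma_{XX}^{k+2})}{\tau_n(\Sigma_{XX}^{2})}\,\tau_n(\Sigma_{XY}\Sigma_{YX})\tag{1.2}$$

from a sublinear number of samples, and from $O(n^{1/3})$ samples when $k=1$ (Theorem 3.2). The latter order is necessary already for linear Gaussian models (Theorem 4.1), so dropping linearity does not change the exponent. To our knowledge, no earlier test of causal direction from one data set is proved to be both valid and powerful in this generality.

Section 2 treats the population trace condition and the correlation inequality. Section 3 presents and analyzes the test. Section 4 proves the lower bounds.

## 2 Trace Method for Nonlinear Mechanisms

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_2$ for the $L^2$ norm of a random element. Matrices carry the Frobenius inner product. The letters $c,C$ denote positive constants that depend only on the parameter $K\ge1$ below, and on $k$ when it is present.

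### 2.1 The Trace Condition without Linearity

We begin with the model.

**Definition 2.1 (Generic causal model).** Let $f$ be a measurable map with values in $\mathbb R^m$. Let $(E_i)$ be i.i.d. noise variables, let $(Z_i)$ be nonzero random vectors in $\mathbb R^n$ with any joint law, and let $U$ be Haar-distributed on $O(n)$. Assume that $U$, $(Z_i)$ and $(E_i)$ are independent. The samples

$$X_i=UZ_i,\qquad Y_i=f(X_i,E_i)$$

follow a *generic causal model with cause $X$*. The model has *radial constant* $L$ if, for $\theta$ uniform on $\mathbb S^{n-1}$ and independent of $E$,

$$\|f(r\theta,E)-f(s\theta,E)\|_2\le L|r-s|\qquad\text{for all }r,s>0.\tag{2.1}$$

Condition (2.1) holds for every mechanism that is $L$-Lipschitz in $x$. This includes $Ax+E$ with $\|A\|\le L$ and arbitrary noise. It also holds for every measurable function of $(x/\|x\|,E)$. Thus, if the cause lies on a sphere about the origin, there is no restriction on the mechanism at all.

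The level of our test will need nothing more. Statements about covariance matrices and about power use the following class.

**Definition 2.2 (Regular law).** A random vector is *$K$-concentrated* if it is a $K$-Lipschitz function of a standard Gaussian vector of any dimension, and its mean has norm at most $K$. A pair $(X,Y)$ is *$K$-regular* if it is jointly $K$-concentrated, $1/K\le m/n\le K$, and $\tau_n(\Sigma_{XX}),\tau_m(\Sigma_{YY})\ge1/K$.

**Theorem 2.3.** Consider a generic causal model with radial constant $K$. Suppose the $Z_i$ are copies of a centered $K$-concentrated vector $Z$ with $r_0^2:=\mathbb E\|Z\|^2\ge n/K$, and that $\mathbb E\|f(r_0\theta,E)\|^2\le Kn$. Define

$$y_0=\mathbb E f(r_0\theta,E),\qquad A_0=\frac n{r_0}\,\mathbb E\big[f(r_0\theta,E)\,\theta^\top\big].$$

Then, with second moments computed given $U$,

$$\mathbb E_U\|\Sigma_{YX}-A_0\Sigma_{XX}\|_F^2\le C\sqrt n,\qquad \mathbb E_U\big\|\mathbb E[Y\mid U]-y_0\big\|^2\le C.$$

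If also $\Sigma_{XX}\succeq I/K$, $\|A_0\|\le K$ and $\|A_0\|_F^2\ge n/K$, then $\Delta_{X\to Y}=O_P(n^{-1/4})$.

We need two standard lemmas.

**Lemma 2.4 (Funk–Hecke and Laplace formulas; Müller, 1966).** Let $(\theta,\theta')$ be a uniformly rotated pair of unit vectors with inner product $\rho$. On $L^2(\mathbb S^{n-1})$, the operator $(\mathcal M_\rho h)(\theta)=\mathbb E[h(\theta')\mid\theta]$ equals $\sum_{\ell\ge0}P_\ell(\rho)\Pi_\ell$. Here $\Pi_\ell$ projects onto the spherical harmonics of degree $\ell$, and $P_\ell$ is the polynomial of degree $\ell$ given by

$$P_\ell(\rho)=\mathbb E\big(\rho+\mathrm i\,\xi\sqrt{1-\rho^2}\big)^\ell,$$

where $\xi$ is one coordinate of a uniform point on $\mathbb S^{n-2}$.

The lemma applies coordinatewise to functions with values in a Hilbert space. It gives $|P_\ell(\rho)|\le\rho^2+1/(n-1)$ for $\ell\ge2$.

**Lemma 2.5.** Let $X,X'\in\mathbb R^n$ be i.i.d. and $K$-concentrated, with $\Sigma=\mathbb E XX^\top$ and $\tau_n(\Sigma)\ge1/K$.

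1. For unit $v$, the variables $v^\top X$ and $\|X\|-\sqrt{\mathsf{Tr}\,\Sigma}$ have sub-Gaussian norm at most $C$. Also $X^\top MX'/\sqrt n$ has sub-exponential norm at most $C\|M\|$.
2. $\operatorname{Var}(X^\top MX)\le C\|M\|_F^2$.
3. A matrix whose columns are $N\le n$ independent copies of $X$ has expected operator norm at most $C\sqrt n$.
4. The variable $u=\sqrt n\,X^\top X'/(\|X\|\|X'\|)$, with $0/0=0$, has sub-exponential norm at most $C$. Moreover $\|u-X^\top X'/(\tau_n(\Sigma)\sqrt n)\|_2\le Cn^{-1/2}$.

*Proof.* Items 1 and 3 follow from Gaussian concentration and a net argument (Vershynin, 2018). Item 2 is the Gaussian Poincaré inequality. For item 4, we always have $|u|\le\sqrt n$, and both norms exceed $\frac12\sqrt{\mathsf{Tr}\,\Sigma}$ outside an event of probability $Ce^{-cn}$. The difference in the last claim equals $u(1-\|X\|\|X'\|/\mathsf{Tr}\,\Sigma)$. ∎

*Proof of Theorem 2.3.* Put $q_r(\theta)=\mathbb E_Ef(r\theta,E)-y_0-rA_0\theta$. By construction $\Pi_0q_{r_0}=\Pi_1q_{r_0}=0$. Orthogonality gives $\|q_{r_0}\|_2\le C\sqrt n$ and $\|A_0\theta\|_2\le C$. Together with (2.1), this yields $\|q_r-q_{r_0}\|_2\le C|r-r_0|$.

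Let $Z=rv$ and $Z'=r'v'$ be independent copies, where $v,v'$ are unit vectors with inner product $\rho$. By Lemma 2.4,

$$\kappa:=\mathbb E_U\langle q_r(Uv),q_{r'}(Uv')\rangle=\sum_\ell P_\ell(\rho)\langle\Pi_\ell q_r,\Pi_\ell q_{r'}\rangle .$$

Separating $\ell\le1$ from $\ell\ge2$, we obtain

$$|\kappa|\le C|r-r_0||r'-r_0|+C\Big(\rho^2+\frac1n\Big)\big(\sqrt n+|r-r_0|\big)\big(\sqrt n+|r'-r_0|\big).$$

Hence $\|\kappa\|_2\le C$ by Lemma 2.5. Since $\mathbb EZ=0$, the two expectations in the theorem equal $\mathbb E[\kappa\,Z^\top Z']$ and $\mathbb E\kappa$. Both bounds follow.

Under the additional assumptions, $\|\Sigma_{YX}\Sigma_{XX}^{-1}-A_0\|_F=O_P(n^{1/4})$, while $\|A_0\|_F\ge c\sqrt n$. Replacing $A$ by $A_0$ in (1.1) therefore changes it by $O_P(n^{-1/4})$. Finally, $\mathsf{Tr}(A_0\Sigma_{XX}A_0^\top)-\|A_0\|_F^2\tau_n(\Sigma_{XX})$ has sub-Gaussian norm $O(\|A_0\|^2\|\Sigma_{XX}\|)$, by Theorem 2.3 of Jambulapati et al. (2023). ∎

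### 2.2 Correlation Bounds over the Orthogonal Group

All samples share one rotation, which makes them dependent. Lipschitz concentration cannot control this dependence, because $f$ may be discontinuous. The next lemma controls it for all square-integrable functions. Its second part is what lets us reach $n^{1/3}$ samples.

**Lemma 2.6.** Let $n\ge5$ and let $U$ be Haar-distributed on $SO(n)$. Let $P,Q$ be orthogonal projections of rank at most two, and let $\sigma\ge\max\{\|PQ\|,\sqrt{2/(n-2)}\}$. Let $F$ and $F'$ be mean-zero, square-integrable functions of $UP$ and $UQ$ respectively. Then:

(a) $|\mathbb EFF'|\le(\sigma+\sigma^2)\|F\|_2\|F'\|_2$.

(b) If also $\mathbb E[F\,U]=0$, then $|\mathbb EFF'|\le(2\sigma^2+\sigma^3)\|F\|_2\|F'\|_2$.

*Proof.* A function depends only on $UP$ exactly when it is invariant under $U\mapsto UH$ for all $H\in SO(n)$ with $HP=P$. The Laplacian of the bi-invariant Frobenius metric commutes with these translations, and the entries of $U$ lie in one of its eigenspaces. So the components of $F$ and $F'$ in each eigenspace inherit the hypotheses. By Cauchy–Schwarz, we may assume that $F,F'$ are smooth eigenfunctions with the same eigenvalue $-\lambda<0$.

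Let $a(U)$ be the skew-symmetric matrix with $\langle a,\Omega\rangle=\frac{d}{ds}F(Ue^{s\Omega})|_{s=0}$ for all skew-symmetric $\Omega$. Define $b$ from $F'$ in the same way. Integration by parts gives

$$\lambda\,\mathbb EFF'=\mathbb E\langle a,b\rangle,\qquad\|a\|_2^2=\lambda\|F\|_2^2,\qquad\|b\|_2^2=\lambda\|F'\|_2^2 .$$

Invariance implies $(I-P)a(I-P)=0$. Hence $a_0=(I-P/2)aP$ satisfies $a=a_0-a_0^\top$ and $2\|a_0\|_F^2\le\|a\|_F^2$. The same holds for $b_0=(I-Q/2)bQ$. Using $a_0=a_0P$ and $b_0=b_0Q$, we get

$$\langle a,b\rangle=2\langle Ua_0PQ,\,Ub_0\rangle-2\,\mathsf{Tr}\big((Qa_0)(Pb_0)\big).\tag{2.2}$$

For $H$ as above we have $a(UH)=H^\top a(U)H$, and so $a_0(UH)=H^\top a_0(U)$. The average of $HQH^\top$ over such $H$ is

$$PQP+\frac{\mathsf{Tr}((I-P)Q)}{n-\operatorname{rank}P}(I-P)\preceq\sigma^2I .$$

Since $UH$ has the law of $U$, it follows that $\|Qa_0\|_2\le\sigma\|a_0\|_2$. Likewise $\|Pb_0\|_2\le\sigma\|b_0\|_2$. The two terms of (2.2) thus have expectations of size at most $2\sigma\|a_0\|_2\|b_0\|_2$ and $2\sigma^2\|a_0\|_2\|b_0\|_2$. This proves (a).

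For (b), note that $Ua_0$ is a function of $UP$, and $Ub_0$ is a function of $UQ$. Integration by parts gives $\mathbb E[\langle a,\Omega\rangle U]=-\mathbb E[F\,U\Omega]=0$ for every skew-symmetric $\Omega$, so $\mathbb E[Ua_0]=0$. We may therefore apply (a) entrywise to the first term of (2.2), which gains a factor $\sigma+\sigma^2$. ∎

## 3 A Distribution-Free Trace Test

The test has parameters $k\ge1$, $L>0$ and $\alpha\in(0,1)$. It uses $N$ pairs $(X_i,Y_i)$, one more sample $X_0$, and $k$ further batches of $N$ samples of $X$. Let $\hat\Sigma_1,\dots,\hat\Sigma_k$ be the empirical second-moment matrices of these batches.

Put $\phi(y)=y/\max\{\|y\|,L\sqrt n\}$. Define symmetric $N\times N$ arrays with zero diagonal by

$$G_{ij}=\frac{X_i^\top X_j}{\sqrt n},\qquad V_{ij}=\frac{X_i^\top(\hat\Sigma_1\cdots\hat\Sigma_k+\hat\Sigma_k\cdots\hat\Sigma_1)X_j}{2\sqrt n},\qquad H_{ij}=\sin\big(\sqrt n\,\phi(Y_i)^\top\phi(Y_j)\big).$$

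The statistic is

$$T=\langle W,H\rangle,\qquad W=V-\hat\beta G,\qquad\hat\beta=\langle V,G\rangle/\langle G,G\rangle,$$

again with $0/0=0$. It is a sum over cycles in the samples, in the manner of Bubeck et al. (2016) and Kong & Valiant (2017).

The threshold is computed from the data. Let $\rho_{ij}$ be the cosine of the angle between $X_i$ and $X_j$, and set

$$u_{ij}=\sqrt n\,\rho_{ij},\qquad b_i=\|X_i\|-\|X_0\|,\qquad\eta=\max\Big\{n^{-1/2},\max_{1\le i<j\le N}|\rho_{ij}|\Big\}.$$

Let $\nu$ be Lebesgue measure on $\mathbb R$ plus a unit mass at an extra point $*$. For $x\in\mathbb R$, let $e_x$ be the indicator of $\{*\}$ together with the interval between $0$ and $x$. Define the seminorms

$$B(W)=\Big\|\sum_{i,j}W_{ij}\,e_{u_{ij}}\otimes e_{b_i}\otimes e_{b_j}\Big\|_{L^1(\nu^3)},\qquad R(W)=\Big(\sum_i\Big\|\sum_jW_{ij}\,e_{u_{ij}}\otimes e_{b_j}\Big\|_{L^1(\nu^2)}^2\Big)^{1/2}.$$

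They measure how much of $W$ is still explained by angles and norms. Both involve only integrals of step functions, and can be computed in polynomial time. Finally, let

$$S=12B(W)+42\sqrt{1+N\eta}\,R(W)+9(1+N\eta)\|W\|_F .$$

> **Algorithm 1: Distribution-free trace test**
>
> **Input:** samples of $(X,Y)$ and parameters $k,L,\alpha$.
>
> 1. Reject $X\to Y$ if $\eta\le1/10$ and $|T|>S/\sqrt\alpha$.
> 2. Test $Y\to X$ in the same way, exchanging $(X,n)$ with $(Y,m)$.
> 3. If exactly one direction is rejected, return the other. Otherwise return "inconclusive".

**Theorem 3.1 (Level).** For all $n,m,N,k$ and every generic causal model with cause $X$ and radial constant $L$, the direction $X\to Y$ is rejected with probability at most $\alpha$. In particular, Algorithm 1 returns the wrong direction with probability at most $\alpha$.

The probability includes the single draw of $U$. No moments of the cause or the noise are assumed, and the samples of the cause may be dependent.

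**Theorem 3.2 (Power).** For all $K,k$ and $\gamma>0$ there is $L_0$ with the following property. For all $L\ge L_0$ and $\alpha,\delta\in(0,1)$ there is $c_0=c_0(K,k,\gamma,L,\alpha,\delta)>0$ such that, if the samples are i.i.d. from a $K$-regular law with $|\Gamma^{(k)}_{X\to Y}|\ge\gamma$, and

$$N\le n,\qquad\Big(\frac nN\Big)^k\Big(\frac1{N^2}+\frac{\log^2n}{n}\Big)\le c_0,\tag{3.1}$$

then $X\to Y$ is rejected with probability at least $1-\delta$.

For $k=1$, the second condition holds once $N$ exceeds a constant times $n^{1/3}$. For $k\ge2$, a constant times $n^{1-1/k}\log n$ suffices. The condition $N\le n$ can be met by discarding samples.

### 3.1 Level of the Test

Consider a function on a product of intervals with values in a normed space. We say that it has *mixed constant* $\kappa$ if, for every set of variables, its iterated difference in those variables has norm at most $\kappa$ times the product of the absolute increments. The empty set is included, so the function is bounded by $\kappa$. The following is a form of the Koksma–Hlawka inequality.

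**Lemma 3.3.** Let $h$ have mixed constant $\kappa$ on a product of $p$ intervals, each containing $0$. For finitely many points $x^l$ and real weights $w_l$,

$$\Big\|\sum_lw_lh(x^l)\Big\|\le\kappa\,\Big\|\sum_lw_l\,e_{x^l_1}\otimes\cdots\otimes e_{x^l_p}\Big\|_{L^1(\nu^p)}.$$

*Proof.* In each variable, $0$ and the coordinates of the points cut the line into cells. For a bounded cell $I$, let $\partial_I$ be the increment across $I$, oriented away from $0$. For the extra cell $I=\{*\}$, let $\partial_I$ be evaluation at $0$. Telescoping in each variable gives

$$h(x^l)=\sum_{I_1,\dots,I_p}e_{x^l_1}(I_1)\cdots e_{x^l_p}(I_p)\;\partial_{I_1}\cdots\partial_{I_p}h .$$

Sum against $w_l$ and use $\|\partial_{I_1}\cdots\partial_{I_p}h\|\le\kappa\,\nu(I_1)\cdots\nu(I_p)$. ∎

Next we show that smoothness in the angle is automatic. Write $\omega=(\theta,E)$ and $\phi_r(\omega)=\phi(f(r\theta,E))$. Let $\omega'=(\theta',E')$, where $(\theta,\theta')$ is as in Lemma 2.4 and the noises are independent. Define an element of $L^2(\omega)$ by

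$$a(\rho,r,s)=\mathbb E\big[\sin\big(\sqrt n\,\phi_r(\omega)^\top\phi_s(\omega')\big)\,\big|\,\omega\big].$$

**Lemma 3.4.** Let $n\ge100$ and assume (2.1). For $|\rho|\le1/10$ there is $\tilde a(\rho,r,s)\in L^2(\omega)$ with $\|a-\tilde a\|_2\le1/n$ and the following property. In terms of $u=\sqrt n\rho$, the map $(u,r,s)\mapsto\mathbb E\tilde a$ has mixed constant $12$, and so does $(u,s)\mapsto\tilde a$ for each fixed $r$.

The proof combines Krivine's (1979) embedding of the sine with a truncation argument modeled on Razborov (2003).

*Proof.* Put $t=\sqrt n\ge10$. The map $\phi$ is $1/(Lt)$-Lipschitz, so $\|\phi_r-\phi_s\|_2\le|r-s|/t$.

On the unit ball, $\sin(t\,p^\top p')$ is $t$-Lipschitz in each argument. Its mixed second difference is at most $t+t^2$ times the product of the norms of the two increments. By Cauchy–Schwarz, for fixed $\rho$ the maps $s\mapsto a$ and $(r,s)\mapsto\mathbb Ea$ have mixed constant $1+1/t\le1.1$.

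For $p$ in the unit ball, let $\Phi(p)=\bigoplus_{j\text{ odd}}\sqrt{t^j/j!}\,p^{\otimes j}$. Let $\Psi(p)$ be the same vector with signs $(-1)^{(j-1)/2}$. Then $\sin(t\,p^\top p')=\langle\Phi(p),\Psi(p')\rangle$. We have $\|\Phi(p)\|^2\le e^t$ and

$$\|\Phi(p)-\Phi(p')\|^2\le\sum_{j\text{ odd}}\frac{j^2t^j}{j!}\|p-p'\|^2\le t^2e^t\|p-p'\|^2 .$$

Thus $\Phi(\phi_r)$ is bounded pointwise by $e^{t/2}$, and is $e^{t/2}$-Lipschitz in $r$ as an element of $L^2$. The same holds for $\Psi_s(\theta)=\mathbb E_E\Psi(\phi_s(\theta,E))$.

By definition, $a=\langle\Phi(\phi_r),\mathcal M_\rho\Psi_s\rangle$. Define $\tilde a$ by replacing $\mathcal M_\rho$ with $\sum_{\ell\le5t}P_\ell(\rho)\Pi_\ell$. The spherical cap bound gives $\Pr(\xi^2>1/3)\le2e^{-(n-1)/6}$ (Ball, 1997, Lemma 2.2). So for $|\rho|\le1/2$ and $\ell>5t$,

$$|P_\ell(\rho)|\le\mathbb E\big(\tfrac14+\tfrac34\xi^2\big)^{\ell/2}\le2^{-5t/2}+2e^{-(n-1)/6}\le e^{-t}/n .$$

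For the last step, $ne^t(2^{-5t/2}+2e^{-(n-1)/6})$ is below $0.4$ at $n=100$ and decreases afterwards.

Consequently, for fixed $|\rho|\le1/2$, the maps $s\mapsto a-\tilde a$ and $(r,s)\mapsto\mathbb E(a-\tilde a)$ have mixed constant $1/n$. The corresponding maps for $\tilde a$ have mixed constant $1.11$.

Now $\tilde a$, its mean and their radial differences are polynomials in $\rho$ of degree at most $5t$. Bernstein's inequality states that a polynomial of degree $d$ bounded by $1$ on $[-\frac12,\frac12]$ has derivative at most $d/\sqrt{1/4-\rho^2}$ in size. It extends to vector-valued polynomials by duality. For $|\rho|\le1/10$, differentiating in $u$ therefore costs a factor of at most $5/\sqrt{0.24}<10.3$. Since $1.11\cdot10.3<12$, the lemma follows. ∎

*Proof of Theorem 3.1.* Condition on all the $Z_i$. This fixes $W$, $S$, $\eta$, the cosines $\rho_{ij}$ and the norms $r_i=\|X_i\|$, since they depend only on inner products. We may assume $\eta\le1/10$, which forces $n\ge100$. By Markov's inequality it suffices to prove $\|T\|_2\le S$.

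Write $v_i=Z_i/r_i$, $\theta_i=Uv_i$ and $\omega_i=(\theta_i,E_i)$. Define

$$g_{ij}=\mathbb EH_{ij},\qquad a_{ij}=\mathbb E[H_{ij}\mid\omega_i]-g_{ij},\qquad d_{ij}=H_{ij}-g_{ij}-a_{ij}-a_{ji}.$$

Then $\|a_{ij}\|_2\le1$, $\|d_{ij}\|_2\le2$, and

$$T=\sum_{i,j}W_{ij}g_{ij}+2\sum_{i,j}W_{ij}a_{ij}+\sum_{i,j}W_{ij}d_{ij}.\tag{3.2}$$

Each covariance below involves at most four of the $\theta_i$, whose joint law is the same under $SO(n)$ as under $O(n)$. Noise variables that occur in only one factor can be integrated out, which does not increase norms.

For two disjoint sets of at most two indices, the projections onto the spans of the corresponding $v_i$ satisfy $\|PQ\|\le2\eta/(1-\eta)$. So Lemma 2.6 applies with $\sigma=2.23\eta$. Its constants are then at most $3\eta$ in (a) and $12\eta^2$ in (b).

*The first two terms.* We have $\mathbb E[H_{ij}\mid\omega_i]=a(\rho_{ij},r_i,r_j)(\omega_i)$. Replacing $a$ by $\tilde a$ changes the first two terms of (3.2) by at most $3N\|W\|_F/n\le N\eta\|W\|_F$ in $L^2$.

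After this replacement, Lemmas 3.3 and 3.4 bound the first term by $12B(W)$. The second becomes $2\sum_iF_i$, where $F_i$ is a mean-zero function of $\omega_i$. The same lemmas give $\sum_i\|F_i\|_2^2\le144R(W)^2$. By Lemma 2.6(a),

$$\Big\|2\sum_iF_i\Big\|_2\le24\sqrt{1+3N\eta}\,R(W)\le42\sqrt{1+N\eta}\,R(W).$$

*The third term.* Since $\mathbb E[d_{ij}\mid\omega_i]=-\mathbb E[a_{ji}\mid\omega_i]$, Lemma 2.6(a) gives

$$\|\mathbb E[d_{ij}\mid\omega_i]\|_2\le3\eta.\tag{3.3}$$

First take distinct $i,j,l$. Given $\omega_i$, the remaining randomness of $U$ is a Haar rotation of $v_i^\perp$. The normalized projections of $v_j$ and $v_l$ onto $v_i^\perp$ have inner product at most $\eta/(1-\eta)$ in size. By Lemma 2.6(a) in dimension $n-1$, the conditional correlation of $d_{ij}$ and $d_{il}$ is at most $3\eta$ in size. With (3.3),

$$|\mathbb E\,d_{ij}d_{il}|\le9\eta^2+12\eta\le13\eta .$$

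Next take disjoint pairs $\{i,j\}$ and $\{i',j'\}$. Let $F=\mathbb E[d_{ij}\mid U]$, viewed as a function on $SO(n)$, and let $P$ project onto the span of $v_i,v_j$. Then $\mathbb E[FU]=\mathbb E[FU]P$. The projection of $F$ onto the span of the entries of $U$ is $F^{\rm lin}=n\langle\mathbb E[FU],U\rangle$, which is again a function of $UP$. Since $P\preceq(v_iv_i^\top+v_jv_j^\top)/(1-\eta)$, Bessel's inequality and (3.3) yield

$$\|F^{\rm lin}\|_2^2\le\frac{n}{1-\eta}\big(\|\mathbb EF\theta_i\|^2+\|\mathbb EF\theta_j\|^2\big)\le20\eta^2 .$$

Split $\mathbb E[d_{i'j'}\mid U]$ in the same way. The cross terms vanish. Applying Lemma 2.6(a) to the linear parts and (b) to the remainders, we find

$$|\mathbb E\,d_{ij}d_{i'j'}|\le3\eta\cdot20\eta^2+12\eta^2\cdot4\le54\eta^2 .$$

Each unordered pair meets at most $2N$ others and is disjoint from at most $N^2/2$. Bounding the covariance matrix by its largest absolute row sum gives

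$$\Big\|\sum_{i,j}W_{ij}d_{ij}\Big\|_2^2\le2\|W\|_F^2\,(4+26N\eta+27N^2\eta^2)\le64(1+N\eta)^2\|W\|_F^2 .$$

Adding the bounds proves $\|T\|_2\le S$. ∎

### 3.2 Power of the Test

For power, the threshold must be small on regular data. The main step is to show that linear regression on $G$ also removes nonlinear dependence on angles and norms. This is akin to the near-linearity of low-dimensional projections (Hall & Li, 1993).

We use Gaussian integration by parts (Nourdin & Peccati, 2012). Let $X=F(\zeta)$, where $\zeta$ is standard Gaussian and $F$ is Lipschitz or polynomial. For smooth $\varphi$ with polynomially bounded gradient,

$$\mathbb E[(X-\mathbb EX)\varphi(X)]=\mathbb E[\Theta\nabla\varphi(X)],\qquad\Theta=\int_0^1\mathbb E_{\zeta'}\big[DF(s\zeta+\sqrt{1-s^2}\,\zeta')\big]\,DF(\zeta)^\top ds,\tag{3.4}$$

where $\zeta'$ is an independent copy of $\zeta$.

**Lemma 3.5.** Let $X,X',\Sigma$ be as in Lemma 2.5. Let $M$ be symmetric with $\|M\|\le K$ and $\mathsf{Tr}(M\Sigma^2)=0$. Let $\chi_0:\mathbb R\to\mathbb R$ be smooth, with $|\chi_0|,|\chi_0'|,|\chi_0''|\le K$. Let $\chi_1,\chi_2:\mathbb R^n\to[-K,K]$ be $K$-Lipschitz. Then

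$$\Big|\mathbb E\Big[\frac{X^\top MX'}{\sqrt n}\,\chi_0\Big(\frac{X^\top X'}{\sqrt n}\Big)\chi_1(X)\chi_2(X')\Big]\Big|\le\frac C{\sqrt n}.$$

*Proof.* By mollification we may take $\chi_1$ smooth. Let $\mu=\mathbb EX$. Apply (3.4) to $X$ given $X'$, noting that $\|\Theta\|\le K^2$. The expectation equals

$$n^{-1/2}\,\mathbb E\big[\chi_0\chi_2\,X'^\top M(\chi_1\mu+\Theta\nabla\chi_1)\big]+n^{-1}\,\mathbb E\big[\chi_0'\chi_1\chi_2\,X'^\top M\Theta X'\big].$$

The vector $M(\chi_1\mu+\Theta\nabla\chi_1)$ is bounded and independent of $X'$, so the first term is $O(n^{-1/2})$.

Let $w=\tau_n(\Sigma M\Theta)$, a bounded variable. By Lemma 2.5(2), the second term is $\mathbb E[w\chi_1(X)h(X)]+O(n^{-1/2})$, where

$$h(x)=\mathbb E\big[\chi_0'(x^\top X'/\sqrt n)\chi_2(X')\big].$$

The function $h$ is bounded and $Cn^{-1/2}$-Lipschitz. We may thus replace $h(X)$ by its mean at a cost of $O(n^{-1/2})$.

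It remains to bound $\mathbb E[w\chi_1]$. A second use of (3.4) gives

$$\mathbb E\big[\chi_1\,(X-\mu)^\top M\Sigma X\big]=n\,\mathbb E[w\chi_1]+\mathbb E\big[(M\Sigma X)^\top\Theta\nabla\chi_1\big].$$

The left side is $O(\sqrt n)$, by $\mathsf{Tr}(M\Sigma^2)=0$ and Lemma 2.5. The last term is also $O(\sqrt n)$. Hence $\mathbb E[w\chi_1]=O(n^{-1/2})$. ∎

*Proof of Theorem 3.2.* It suffices to show that the rejection probability tends to one along any sequence of instances with $N\le n$ in which the second expression in (3.1) tends to zero. Along such a sequence $N,n\to\infty$.

Write $\Sigma=\Sigma_{XX}$ and $q=(n/N)^k$. Put $\beta=\tau_n(\Sigma^{k+2})/\tau_n(\Sigma^2)$ and $M=\Sigma^k-\beta I$, so that $\mathsf{Tr}(M\Sigma^2)=0$. Decompose

$$W=W^*+\Xi+(\beta-\hat\beta)G,\qquad W^*_{ij}=X_i^\top MX_j/\sqrt n\ \ (i\ne j),\qquad\Xi=V-W^*-\beta G.$$

Abbreviate $e_{ij}=e_{u_{ij}}\otimes e_{b_i}\otimes e_{b_j}$. Let $|s|$ be the sum of the absolute values of the coordinates of $s$, with $|{*}|=0$. Lemma 2.5 gives

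$$\mathbb E\,e_{ij}(s)\le Ce^{-c|s|},\qquad\eta=O_P(n^{-1/2}\log n).\tag{3.5}$$

We will also use that a sum $\sum_{i\ne j}h_{ij}$, of one function $h$ over pairs of i.i.d. samples, has variance at most $4N^3\mathbb Eh_{12}^2$.

*Step 1: the estimation error $\Xi$.* Let $\mathcal F$ be generated by $X_0$ and the $N$ pairs. Let $\mathbf X$ have columns $X_1,\dots,X_N$, so that $\Lambda=\|\mathbf X\|^2/n=O_P(1)$. We claim that every $\mathcal F$-measurable array $w$ satisfies

$$\mathbb E[\langle w,\Xi\rangle^2\mid\mathcal F]\le Cq\Lambda^2\|w\|_F^2.\tag{3.6}$$

We may take $w$ symmetric with zero diagonal. The matrix $Q=\mathbf Xw\mathbf X^\top/\sqrt n$ has $\|Q\|_F^2\le n\Lambda^2\|w\|_F^2$, and

$$\langle w,\Xi\rangle=\sum_{l=1}^k\mathsf{Tr}\big(\Sigma^{k-l}Q\,\hat\Sigma_1\cdots\hat\Sigma_{l-1}(\hat\Sigma_l-\Sigma)\big).$$

We have $\mathbb E\hat\Sigma_l^2\preceq\Sigma^2+N^{-1}\mathbb E[\|X\|^2XX^\top]\preceq C(n/N)I$. By independence of the batches and Lemma 2.5(2), the $l$-th term has conditional second moment at most $CN^{-1}(n/N)^{l-1}\|Q\|_F^2$. This proves (3.6).

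Apply (3.6) to $H$, to $G$, to arrays with a single entry, and to $(e_{ij}(s))_{ij}$ and its rows. In the last two cases, integrate over $s$ using Minkowski's inequality and (3.5). We obtain

$$\langle\Xi,H\rangle,\ \ \langle\Xi,G\rangle,\ \ \|\Xi\|_F,\ \ B(\Xi),\ \ R(\Xi)\ =\ O_P(N\sqrt q).$$

Note that $N\sqrt q=o(N^2)$. Moreover $\mathbb EW^*_{12}G_{12}=\tau_n(M\Sigma^2)=0$ and $\mathbb EG_{12}^2=\tau_n(\Sigma^2)\ge K^{-2}$. Therefore $\hat\beta-\beta=\langle W^*+\Xi,G\rangle/\|G\|_F^2=o_P(1)$.

*Step 2: $B(W^*)=o_P(N^2)$.* Let $\pi(s)=\mathbb E[W^*_{12}e_{12}(s)\mid X_0]$. The variance bound, applied given $X_0$, and (3.5) show that

$$\mathbb EB(W^*)\le N^2\,\mathbb E\|\pi\|_{L^1(\nu^3)}+CN^{3/2}.$$

Fix $\epsilon\in(0,1)$. Let $e^\epsilon_x$ be the average of $e_{x+z}$ over a smooth density of $z$ supported on $[-\epsilon,\epsilon]$. Then $\|e^\epsilon_x-e_{x'}\|_{L^1(\nu)}\le\epsilon+|x-x'|$. Define $\pi^\epsilon$ as $\pi$, but with $e^\epsilon$ in place of $e$ and $G_{12}/\tau_n(\Sigma)$ in place of $u_{12}$. Lemma 2.5 and Hölder's inequality give $\mathbb E\|\pi-\pi^\epsilon\|_{L^1}\le C(\epsilon+n^{-1/2})$.

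Lemma 3.5, applied given $X_0$, yields $|\pi^\epsilon(s)|\le C_\epsilon n^{-1/2}$ for every $s$. As in (3.5), we also have $\mathbb E|\pi^\epsilon(s)|\le Ce^{-c|s|}$. Hence $\mathbb E\|\pi^\epsilon\|_{L^1}\to0$. Letting $\epsilon\to0$ completes the step.

*Step 3: the threshold.* The entries of $G$ and $W^*$ have bounded moments, and $\|e_x\|_{L^1(\nu)}=1+|x|$. By the triangle inequality, both arrays have $\|\cdot\|_F=O_P(N)$, $R=O_P(N^{3/2})$ and $B=O_P(N^2)$. Combining this with Steps 1 and 2,

$$\frac S{N^2}=o_P(1)+O_P\Big(\sqrt{N^{-1}+\eta}+\sqrt q\,(N^{-1}+\eta)\Big)=o_P(1).$$

*Step 4: the statistic.* Step 1 and the variance bound give $T/N^2=\mathbb E[W^*_{12}H_{12}]+o_P(1)$. If $L$ is large in terms of $K$, then $\|Y_1\|,\|Y_2\|\le L\sqrt n$ with probability at least $1-Ce^{-cn}$. On that event $H_{12}=\sin(L^{-2}Y_1^\top Y_2/\sqrt n)$. Also,

$$\mathbb E\big[W^*_{12}\,Y_1^\top Y_2/\sqrt n\big]=\tau_n(M\Sigma_{XY}\Sigma_{YX})=\Gamma^{(k)}_{X\to Y}.$$

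Since $|\sin x-x|\le|x|^3$, we conclude that

$$\big|\mathbb E[W^*_{12}H_{12}]-L^{-2}\Gamma^{(k)}_{X\to Y}\big|\le CL^{-6}+o(1).$$

Choose $L_0$ so that also $CL_0^{-4}\le\gamma/2$. Then $|T|/N^2\ge\gamma/(2L^2)-o_P(1)$, while $S/N^2$ and $\eta$ tend to zero in probability. ∎

### 3.3 Recovering the Causal Direction

It remains to say when the gaps are nonzero. We first show that they capture every violation of the population trace condition.

**Proposition 3.6.** Let $(X,Y)$ be $K$-regular, with $\Sigma_{XX}\succeq I/K$, $\tau_n(\Sigma_{XY}\Sigma_{YX})\ge1/K$ and $|\Delta_{X\to Y}|\ge1/K$. There are $k_0$ and $\gamma>0$, depending only on $K$, such that $\max_{1\le k\le k_0}|\Gamma^{(k)}_{X\to Y}|\ge\gamma$.

*Proof.* Write $\Sigma=\Sigma_{XX}$ and $Q=A^\top A$, with $A$ as in (1.1). Let $w=\tau_n(Q\Sigma^2)/\tau_n(\Sigma^2)$, and define the linear functional $\ell(p)=\tau_n((Q-wI)\Sigma^2p(\Sigma))$. Then $\ell(1)=0$, $\ell(x^k)=\Gamma^{(k)}_{X\to Y}$, and $|\ell(p)|\le C\sup_{[1/K,C]}|p|$. The hypotheses give

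$$c\le|\tau_n(Q\Sigma)-\tau_n(Q)\tau_n(\Sigma)|=|\ell(x^{-1})-\tau_n(\Sigma)\,\ell(x^{-2})|.$$

Now approximate $x^{-1}$ and $x^{-2}$ uniformly on $[1/K,C]$ by fixed polynomials. ∎

Running the tests for $k\le k_0$, each at level $\alpha/k_0$, therefore detects every such violation from $O(n^{1-c})$ samples. This holds with or without noise. In the anticausal direction, $k=1$ is almost always enough.

**Proposition 3.7.** Let $(X,Y^0)$ be $K$-regular, and suppose that

$$\tau_m(\Sigma_{Y^0X}\Sigma_{XY^0})\ge1/K,\qquad v:=\tau_m(\Sigma_{Y^0Y^0}^2)-\tau_m(\Sigma_{Y^0Y^0})^2\ge1/K.\tag{3.7}$$

Let $Y=Y^0+\sqrt\psi\,\zeta$, where $\zeta$ is an independent standard Gaussian vector. Then $\Gamma^{(1)}_{Y\to X}$ vanishes for at most two values of $\psi\ge0$. The set of $\psi\in[0,K]$ with $|\Gamma^{(1)}_{Y\to X}|<\gamma$ is covered by two intervals of length $C\sqrt\gamma$.

*Proof.* Write $\Sigma_{YY}=xI+D$, where $x=\psi+\tau_m(\Sigma_{Y^0Y^0})$ and $D$ is traceless. Neither $D$ nor $Q=\Sigma_{YX}\Sigma_{XY}$ depends on $\psi$. With $w=\tau_m(DQ)/\tau_m(Q)$, expanding (1.2) gives

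$$\Gamma^{(1)}_{Y\to X}=\tau_m(Q)\,\frac{wx^2-2vx+wv-\tau_m(D^3)}{x^2+v}.$$

The numerator is a nonconstant polynomial of degree at most two, which proves the first claim.

For $\psi\in[0,K]$ we have $0\le x\le C$, and $|\Gamma^{(1)}_{Y\to X}|<\gamma$ forces the numerator to be at most $C\gamma$ in size. This happens on at most two intervals. If one of them has length $h$, interpolation at three equally spaced points bounds all coefficients by $C\gamma/h^2$. Since $v\ge1/K$, we get $h\le C\sqrt\gamma$. ∎

**Corollary 3.8.** Let $(X,Y^0)$ follow a generic causal model with i.i.d. $Z_i$ and radial constant $K$. Let $p$ be the probability over $U$ that its law is $K$-regular and satisfies (3.7). Add noise as in Proposition 3.7, with $\psi$ drawn once, independently and uniformly from $[0,K]$. For all $\alpha,\delta\in(0,1)$ there are $L$ and $C_0$, depending only on $K,\alpha,\delta$, such that Algorithm 1 with $k=1$ and $C_0n^{1/3}\le N\le\min\{m,n\}$ returns $X\to Y$ with probability at least $p-\alpha-\delta$.

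*Proof.* Choose $\gamma$ so that the two intervals of Proposition 3.7 have probability at most $\delta/2$. Given $U$ and $\psi$, apply Theorem 3.2 to the direction $Y\to X$, with regularity constant $2K$ and failure probability $\delta/2$. Take $L\ge K$ and apply Theorem 3.1 to the direction $X\to Y$. ∎

**Remark 3.9.** Suppose that all hypotheses of Theorem 2.3 hold, $f$ is Lipschitz, $E$ is standard Gaussian, $m\asymp n$, and the origin is placed at $y_0$. After enlarging $K$, that theorem gives regularity and the first part of (3.7) with probability as close to one as desired. The remaining assumption is that the effect is anisotropic. It holds, for example, if $f$ takes values in a subspace of dimension at most $m/2$.

## 4 Lower Bounds

We now ask whether fewer samples could suffice, and whether the radial condition could be removed. The answer to both questions is no.

**Theorem 4.1.** Let $m=n$ be a multiple of $8$. There is a mixture $\mathbb P$ of linear Gaussian generic causal models, with cause $X$ and radial constant $1$, that has the following properties.

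1. Given the rotations, the law of $(X,Y)$ is $K$-regular for an absolute constant $K$, and $\Gamma^{(1)}_{Y\to X}\to-7/512$ in probability.
2. Let $\mathbb P'$ be obtained by exchanging $X$ and $Y$. If $N^3/n\to0$, the total variation distance between the laws of $N$ samples under $\mathbb P$ and $\mathbb P'$ tends to zero.

Thus, with $o(n^{1/3})$ samples, every test of $Y\to X$ with level $\alpha$ on linear Gaussian models has power at most $\alpha+o(1)$ under $\mathbb P$. The exponent in Theorem 3.2 is therefore optimal for $k=1$.

The proof uses the following theorem of Bubeck et al. (2016) and Jiang & Li (2015). If $N^3/d\to0$, the $N\times N$ Wishart matrix with $d$ degrees of freedom is within $o(1)$ of $dI+\sqrt{2d}\,\mathbf g$ in total variation. Here $\mathbf g$ is standard Gaussian on the symmetric matrices with the Frobenius inner product. We combine this with a Stein kernel estimate of the kind used by Nourdin & Zheng (2018).

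*Proof.* Let $D$ be diagonal, with $n/8$ entries equal to $1$, another $n/8$ equal to $-1$, and the rest zero. Let $J$ be a diagonal projection of rank $n/4$ with $JD=0$. Take independent Haar matrices $U,O_1,O_2$, and put $D_U=UDU^\top$. With $X^\circ$ and $E$ independent given $U$, define

$$X^\circ\sim N\big(0,I+\tfrac12D_U\big),\qquad E\sim N\big(0,I-\tfrac12J+\tfrac{\sqrt{63}}{16}D\big),\qquad X=O_1X^\circ,\qquad Y=O_2\big(\tfrac1{\sqrt2}JX^\circ+E\big).$$

Given $O_1,O_2$, this is a generic causal model with rotation $O_1U$. Regularity is immediate, and

$$O_2^\top\Sigma_{YY}O_2=I+\tfrac14JD_UJ+\tfrac{\sqrt{63}}{16}D,\qquad O_2^\top\Sigma_{YX}\Sigma_{XY}O_2=\tfrac12J\big(I+\tfrac12D_U\big)^2J .$$

The law of $D_U$ is the same for $U\in SO(n)$. The trace of a fixed word in $D_U,J,D$ is $O(\sqrt n)$-Lipschitz in $U$, so it has variance $O(1)$ (Vershynin, 2018, Theorem 5.2.7). Words that are odd in $D_U$ have mean zero, because $-D_U$ has the law of $D_U$. Also $\mathbb E\tau_n(JD_U^2)=1/16$. The diagonal entries of $D_U$ have second moment $O(1/n)$ and its off-diagonal entries are identically distributed, so $\mathbb E\tau_n(JD_UJD_U)=1/64+O(1/n)$. Up to errors $O_P(1/n)$, we therefore have

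$$\tau_n(\Sigma_{XX})=\tau_n(\Sigma_{YY})=1,\qquad\tau_n(\Sigma_{XX}^2)=\tau_n(\Sigma_{YY}^2)=\tfrac{17}{16},\tag{4.1}$$

$$\tau_n(\Sigma_{YY}^3)=\tfrac{19}{16},\qquad\tau_n(\Sigma_{YX}\Sigma_{XY})=\tfrac{17}{128},\qquad\tau_n(\Sigma_{YY}\Sigma_{YX}\Sigma_{XY})=\tfrac{69}{512}.$$

This gives $\Gamma^{(1)}_{Y\to X}\to\frac{69}{512}-\frac{19}{128}=-\frac7{512}$.

For the second claim, both sample laws are invariant under separate rotations of $X$ and $Y$. So it suffices to compare the pair of Gram matrices with the exchanged pair. By convexity of total variation, we may do this given $U$.

Choose a subspace of $\ker D_U\cap\ker J$ of dimension $n/2$. The component of $X^\circ$ in it is standard Gaussian and independent of everything else. So is the component of $O_2^\top Y$ in $\ker D\cap\ker J$. These components add two independent Wishart matrices to the Gram pair, and we replace them by their Gaussian approximations.

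After division by $\sqrt n$, the pair has the form $\mu+\xi+\mathbf g$. Here $\mu$ is deterministic, $\mathbf g$ is standard Gaussian on pairs of symmetric matrices, and $\xi$ is the centered contribution of the remaining components. By (4.1), the exchange moves $\mu$ by $O_P(\sqrt{N/n})$, which is negligible in total variation. Let $\xi'$ be an independent, exchanged copy of $\xi$.

The coordinates of $\xi$ are centered versions of bounded multiples of $\zeta_i^\top Q_a\zeta_j/\sqrt n$, with $a\in\{1,2\}$. Here $\zeta_i\in\mathbb R^n$ is the standard Gaussian vector behind the remaining components of sample $i$, and $Q_a$ is symmetric with $\|Q_a\|\le C$. In (3.4) we thus have $\Theta=\frac12(\nabla\xi)(\nabla\xi)^\top$, where $\nabla\xi$ is the Jacobian.

An entry of $\Theta$ vanishes unless its two index pairs meet. Each of the other $O(N^3)$ entries is a bounded combination of boundedly many terms $\zeta_j^\top Q_aQ_{a'}\zeta_l/n$, and so has variance $O(1/n)$. Hence $\mathbb E\|\Theta-\mathbb E\Theta\|_F^2=O(N^3/n)$.

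The matrix $\mathbb E\Theta=\operatorname{Cov}(\xi)$ consists of $O(N^2)$ diagonal blocks of size two. By (4.1), the exchange alters each block by $O_P(1/n)$. So the kernel $\Theta'$ of $\xi'$ satisfies $\mathbb E\|\Theta-\Theta'\|_F=o_P(1)$, where the probability refers to $U$.

For a measurable set $\mathcal A$, let $h(x)=\Pr(x+\mathbf g\in\mathcal A)$. Its Hessian $\mathbb E[1_{\mathcal A}(x+\mathbf g)(\mathbf g\mathbf g^\top-I)]$ has Frobenius norm at most $\sqrt2$. By (3.4),

$$\Big|\frac d{ds}\mathbb Eh\big(\sqrt s\,\xi+\sqrt{1-s}\,\xi'\big)\Big|=\tfrac12\big|\mathbb E\langle\nabla^2h,\Theta-\Theta'\rangle\big|\le\mathbb E\|\Theta-\Theta'\|_F .$$

Integrating over $s\in[0,1]$ shows that the total variation distance given $U$ is $o_P(1)$. It is bounded by one, so its average over $U$ tends to zero. ∎

The next result is an analogue of the hardness theorem of Shah & Peters (2020). Its proof uses the resampling device of Barber (2020).

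**Proposition 4.2.** Suppose that a test based on $N$ samples has level $\alpha$ on generic causal models with cause $X$, simultaneously for all finite radial constants. Let $(Z_i,Y_i)$ be i.i.d. from any law under which $\|Z\|$ has no atoms, and let $U$ be an independent Haar matrix. Then the test rejects the data $(UZ_i,Y_i)_{i\le N}$ with probability at most $\alpha$.

*Proof.* Draw $M$ pairs $(z_l,y_l)$ from the law. Their norms $\|z_l\|$ are almost surely distinct and nonzero. So there is a Lipschitz, piecewise linear map $h$ with $h(\|z_l\|)=y_l$.

Consider the generic causal model with $f(x)=h(\|x\|)$ and the $Z_i$ drawn uniformly from the points $z_l$. The test rejects it with probability at most $\alpha$. Averaged over the $M$ pairs, its samples are within $N^2/M$ of the given data in total variation, because the two laws agree unless an index is repeated. Let $M\to\infty$. ∎

## 5 Conclusion

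We have shown that independence of cause and mechanism, in the rotational form of the trace method, can be tested from one data set with no functional model. The only regularity needed for the level concerns a single coordinate, the norm of the cause, and it cannot be dropped. A first-order violation is detected from order $n^{1/3}$ samples, which is also what linear Gaussian data require.

Our guarantees of power are narrower than our guarantee of level. They need nearly centered, concentrated data and a nonvanishing linear correlation between the two variables. The threshold is conservative, and we have not evaluated the test experimentally. The optimal sample size for $k\ge2$ is not determined here, and we leave mechanisms with no linear component to future work.
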